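\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning the Positions in Iterative Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear autoencoders whose features are extracted one at a time. Principal components are nested: for every $\ell$, the first $\ell$ of them give the best rank-$\ell$ reconstruction of the data. \citet{MB15} asked whether an iterative sparse encoder can achieve this up to a factor $1+\eps$. Their encoder, whose $j$-th feature has $O(j/\eps)$ non-zero entries, has a guarantee with an additive error. We give a deterministic polynomial-time algorithm whose $j$-th feature has $O((j\log(2/\eps)+\log^3(2k))/\eps)$ non-zero entries and for which all $k$ prefixes are simultaneously within a factor $1+\eps$ of PCA. The algorithm resembles the greedy position learning developed for CountSketch. We also show that both changes to the original sparsity schedule are needed in some form. No encoder achieves $1+\eps$ on all inputs with $O(j/\eps)$ non-zeros in feature $j$, and a guarantee for all prefixes forces $\Omega(\log(\eps k)/\eps)$ non-zeros in the very first feature. Finally, we show that even a non-iterative encoder needs $\tilde\Omega(k/\eps)$ non-zeros per feature on average, improving the earlier $\Omega(1/\eps)$.
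\end{abstract}

\section{Introduction}
\citet{MB15} studied sparse PCA as the problem of building a sparse linear autoencoder. Given data $X\in\R^{n\times d}$, an encoder $H=[h_1,\dots,h_k]\in\R^{d\times k}$ produces $k$ features $XH$. Its loss is the squared error of the best linear reconstruction of $X$ from these features. The smallest possible loss is that of PCA, $\norm{X-X_k}_F^2$. They showed that $O(k/\eps)$ non-zeros in each $h_j$ suffice to come within a factor $1+\eps$ of it.

That encoder is built for one value of $k$. In practice sparse components are usually extracted one after another, with the data deflated after each one, and the user decides afterwards how many to keep. One then wants every prefix $H_\ell=[h_1,\dots,h_\ell]$ to be a good encoder, and the leading features to be the sparsest. For this purpose the same authors gave a randomized iterative encoder with $O(j/\eps)$ non-zeros in $h_j$ and
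\begin{equation}\label{eq:old}
\E\,\loss(H_\ell)\le (e\ell)^{\eps}\norm{X-X_\ell}_F^2+\eps\,\ell^{1+\eps}\norm{X_\ell-X_1}_F^2 .
\end{equation}
When $X$ is close to rank $\ell$, the second term can exceed the optimum by an arbitrary factor. They left open whether a $(1+\eps)$ relative error can be obtained for the iterative encoder. To our knowledge, \eqref{eq:old} has not been improved.

The difficulty is that a feature cannot be withdrawn. A prefix of length $\ell$ has exactly $\ell$ dimensions, and $h_1$ occupies one of them for every $\ell$. Suppose that the singular values of $X$ decay quickly and that $h_1$ has a sizable component along the $101$st singular vector. This is invisible in the rank-$1$ loss, yet it can ruin the rank-$100$ loss whatever $h_2,\dots,h_{100}$ are. The few non-zeros of $h_1$ must therefore be placed with all later ranks in mind.

This problem is related to learned sketching. The matrix $H^\top$ is a sparse sketch of $X^\top$, and the loss is the cost of projecting onto the sketched row space. For this cost, \citet{LLVWW20} proposed learning the \emph{positions} of the non-zeros of a CountSketch, by inserting one entry at a time wherever a proxy objective is smallest. They analyzed the method on two families of random inputs. We derandomize a sampling rule by a similar greedy scheme with a new proxy that tracks all ranks at once, and obtain a guarantee for every input.

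\paragraph{Our Results.}
Our main result answers the question affirmatively (Section~\ref{sec:positions}). With
\[
O\Big(\frac{j\log(2/\eps)+\log^3(2k)}{\eps}\Big)
\]
non-zeros in $h_j$, a deterministic iterative algorithm achieves $\loss(H_\ell)\le(1+\eps)\norm{X-X_\ell}_F^2$ for all $\ell\le k$ simultaneously.

If a bound in expectation for each prefix is enough, a simple sampling rule suffices (Section~\ref{sec:deflation}). With $r_j$ non-zeros in $h_j$, its approximation factor is $\prod_{j\le\ell}(1+1/r_j)$. In particular it removes the additive term from \eqref{eq:old}.

We complement these results with three lower bounds, which hold regardless of running time (Section~\ref{sec:lower}). First, a $(1+\eps)$-approximate encoder with $k$ features needs $\tilde\Omega(k^2/\eps)$ non-zeros in total, and $\Omega(k^2/\eps)$ when $\eps\log(k/\eps)$ is small. The lower bound of \citet{MB15} counts the non-zero \emph{rows} of $H$, and so gives only $\Omega(k/\eps)$ in total. Second, the original schedule $O(j/\eps)$ cannot give a factor $1+\eps$, even in expectation and for a single prefix. Third, if all $k$ prefixes must be accurate, then $h_1$ needs $\Omega(\log(\eps k)/\eps)$ non-zeros. Hence no schedule that is independent of $k$ can give the simultaneous guarantee.

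\paragraph{Additional Related Work.}
Learned sketches for low-rank approximation were introduced by \citet{IVY19}, who optimize the values in a fixed sparsity pattern. For a single rank, sparse encoders can be built from column subset selection \citep{BDM14}. The oblique projection in our Lemma~\ref{lem:deflate} is a standard device from that literature. When each feature is a single column, adaptive sampling gives nested encoders with expected factor $(\ell+1)!$ \citep{DV06}, later improved to $2^\ell$ \citep{CETW22}. Our product formula recovers the factor $2^\ell$ at $r_j=1$, with a different sampling rule.

We use the Schur complement deflation of \citet{Mackey08}. \citet{JKLPPT24} analyze deflation with approximate top eigenvectors in terms of captured variance and correlation with the top eigenspace. These measures differ from relative reconstruction error.

Our potential combines pessimistic estimators \citep{Raghavan88}, a hyperbolic cosine inequality of \citet{Pinelis94}, and multiplicative weights \citep{AHK12}. Two of our lower bounds count sign patterns of polynomials. \citet{BIW22} used counting of this kind to prove generalization bounds for learned sketches.

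\section{Preliminaries}
\paragraph{Notation.}
We write $e_i$ for the $i$-th standard basis vector, $\nnz(\cdot)$ for the number of non-zero entries, and $\Pi_M$ for the orthogonal projector onto the column space of $M$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For a matrix $Y$ with $d$ columns, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Y^\top Y$, with orthonormal eigenvectors $v_1,\dots,v_d$. Let $Y_t$ be a best rank-$t$ approximation of $Y$, and put $\tau_t(Y)=\norm{Y-Y_t}_F^2=\sum_{s>t}\lambda_s$. For $1\le t<\rank(Y)$ define
\[
P_t=\sum_{s\le t}v_sv_s^\top,\qquad \Gamma_t=\frac1{\tau_t(Y)}\sum_{s>t}\lambda_sv_sv_s^\top .
\]
Note that $\tr\,\Gamma_t=1$ and $\Gamma_tv_1=0$.

\paragraph{Problem Definitions.}
The input is $X\in\R^{n\times d}$, an integer $1\le k<\rank(X)$, and $\eps\in(0,1]$. The loss of an encoder $H$ is
\[
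\loss(H)=\min_G\norm{X-XHG}_F^2=\norm{(I-\Pi_{XH})X}_F^2 .
\]
We call $H\in\R^{d\times k}$ \emph{$\eps$-nested} if $\loss(H_\ell)\le(1+\eps)\tau_\ell(X)$ for every $\ell\in[k]$.

\paragraph{The Iterative Paradigm.}
The deflation of $Y$ by $h$ is $Y/h=(I-\Pi_{Yh})Y$. An iterative encoder starts from $X^{(0)}=X$. In round $j$ it chooses $h_j$ and sets $X^{(j)}=X^{(j-1)}/h_j$. By induction, $X^{(j-1)}h_j$ is the part of $Xh_j$ orthogonal to the earlier features, and $X^{(j)}=(I-\Pi_{XH_j})X$. Thus
\[
\loss(H_j)=\tau_0(X^{(j)})\qquad\text{and}\qquad \rank(X^{(j)})>k-j .
\]

\begin{remark}
Running times are measured in exact real arithmetic, with the SVD and elementary functions as primitives. We have not optimized constants or running times.
\end{remark}

\section{High-Level Description of Our Approach}
We first measure the damage that one feature does to each later rank. We then place the non-zeros of each feature greedily, so that no rank accumulates too much damage. Finally we state the lower bounds.

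\subsection{The Cost of One Sparse Feature}\label{sec:deflation}
Deflating by $v_1$ shifts the spectrum by one place, so $\tau_{t-1}(Y/v_1)=\tau_t(Y)$. The next lemma bounds the price of using another vector.

\begin{lemma}\label{lem:deflate}
Let $1\le t<\rank(Y)$ and $P_th\ne0$. Then
\[
\tau_{t-1}(Y/h)\le(1+\delta_t(h))\,\tau_t(Y),\qquad\text{where}\quad \delta_t(h)=\frac{h^\top\Gamma_th}{\norm{P_th}^2}.
\]
\end{lemma}
\begin{proof}
Let $u=P_th/\norm{P_th}^2$ and $Y'=Y-Yhu^\top$. Since $Y/h=(I-\Pi_{Yh})Y'$, we have $\tau_{t-1}(Y/h)\le\tau_{t-1}(Y')$. With $E=Y(I-P_t)$,
\[
Y'=Y(P_t-P_thu^\top)+(E-Ehu^\top).
\]
The matrix $P_thu^\top$ is the orthogonal projector onto a line in the range of $P_t$, so the first summand has rank at most $t-1$. As $Eu=0$, the second summand has squared Frobenius norm $\norm{E}_F^2+\norm{Eh}^2\norm{u}^2=(1+\delta_t(h))\tau_t(Y)$.
\end{proof}

Let $\delta_{j,\ell}$ denote $\delta_{\ell-j+1}(h_j)$, computed for $Y=X^{(j-1)}$. Applying the lemma $\ell$ times gives
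\begin{equation}\label{eq:telescope}
\loss(H_\ell)\le\tau_\ell(X)\prod_{j\le\ell}(1+\delta_{j,\ell}).
\end{equation}
This already yields a relative-error bound in expectation.

\begin{theorem}\label{thm:expect}
Let $r_1,\dots,r_k$ be positive integers. In round $j$, let $v_1$ be a top right singular vector of $X^{(j-1)}$. Let $h_j$ be the average of $r_j$ independent copies of the vector that equals $e_i/v_1(i)$ with probability $v_1(i)^2$. Then $\nnz(h_j)\le r_j$, and for every $\ell\le k$,
\[
\E\,\loss(H_\ell)\le\tau_\ell(X)\prod_{j\le\ell}\Big(1+\frac1{r_j}\Big).
\]
\end{theorem}
\begin{proof}
Condition on the earlier rounds. We always have $\ip{h_j}{v_1}=1$, so $\norm{P_th_j}\ge1$. The vector $h_j$ has mean $v_1$ and covariance at most $I/r_j$. Hence $\E\,\delta_t(h_j)\le\tr(\Gamma_t)/r_j=1/r_j$. Now take expectations in \eqref{eq:telescope}, one round at a time.
\end{proof}

With $r_j=\lceil j/\eps\rceil$ the factor is at most $(e\ell)^\eps$. With $r_j=\lceil Cj\ln^2(j+1)/\eps\rceil$ it is at most $1+\eps$.

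\subsection{Learning the Positions}\label{sec:positions}
Theorem~\ref{thm:expect} has two shortcomings. It needs $\sum_j1/r_j$ to be small, which rules out linear schedules. It also does not produce one encoder that is good for all $\ell$. Our main theorem removes both.

\begin{theorem}\label{thm:main}
For every $X$, $k<\rank(X)$ and $\eps\in(0,1]$, Algorithm~\ref{alg:outer} runs in deterministic time $\mathrm{poly}(n,d,1/\eps)$ and returns an $\eps$-nested encoder with
\[
\nnz(h_j)\le C\cdot\frac{j\ln(2/\eps)+\ln^3(2k)}{\eps}\qquad\text{for all }j\in[k].
\]
\end{theorem}

The idea is to make the \emph{denominator} of $\delta_t(h)$ large. We build an $r$-sparse vector that behaves like $v_1$ plus isotropic noise of variance about $1/r$ in each direction. The numerator of $\delta_t(h)$ is still about $1/r$, but the denominator is now about $1+t/r$. So $\delta_t(h)$ is about $1/(r+t)$, and a feature does little harm to ranks far beyond its own sparsity. To make a sparse vector behave in this way at every $t$, its positions must reflect the leverage scores of all ranks.

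\paragraph{Stage 1: Candidate Entries.}
Put $L=2+\ln k$. Fix a residual matrix $Y$, a number of ranks $K\le k$ with $K<\rank(Y)$, and a sparsity $r$. Define
\begin{equation}\label{eq:p}
q_i=\sum_{s\le K}\frac{v_s(i)^2}{s}+(\Gamma_K)_{ii},\qquad p_i=\frac{v_1(i)^2}{2}+\frac{q_i}{2\sum_{i'}q_{i'}} .
\end{equation}
For each position $i$ with $p_i>0$ and each sign $\sigma\in\{\pm1\}$, the candidate entry is
\[
\xi(i,\sigma)=\frac1r\Big(\frac{v_1(i)}{p_i}+\frac{\sigma}{\sqrt{p_i}}\Big)e_i .
\]
The first term carries $v_1$ and the second supplies the noise. For the analysis, let $\zeta=\xi(i,\sigma)-v_1/r$ with $i\sim p$ and $\sigma$ uniform. Then $\E\zeta=0$. Let $\zeta_1,\dots,\zeta_r$ be independent copies of $\zeta$.

\paragraph{Stage 2: Greedy Placement.}
The proxy objective has two parts, both functions of a vector $S$ that will end up equal to $h-v_1$.
\begin{itemize}
\item \textbf{Proxy for the denominators.} Let $\mathcal T=\{r,2r,4r,\dots\}\cap[K]$, which may be empty, and let $m_T=\E\norm{P_T(\zeta_1+\dots+\zeta_r)}^2$. Put
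\[
B(S)=4\ip{v_1}{S}^2+4\sum_{T\in\mathcal T}\Big(\frac{\norm{P_TS}^2}{m_T}-1\Big)^2 .
\]
\item \textbf{Proxy for the numerators.} Given $\theta>0$ and a probability vector $\mu$ on $[K]$, put
\[
y_t(S)=\sqrt{\frac{8r\,S^\top\Gamma_tS}{r+t}},\qquad \alpha_t=\frac{24\theta^2}{r+t},\qquad
A_s(S)=\frac14\sum_{t\le K}\mu_t\,\frac{e^{\alpha_t(1-s/r)}\cosh(\theta y_t(S))-1}{\alpha_t}.
\]
\end{itemize}
After $s$ entries have been placed, the proxy is
\[
\Phi_s(S)=A_s(S)+\E\,B(S+\zeta_{s+1}+\dots+\zeta_r).
\]
Since $B$ is a polynomial of degree four, the expectation depends only on the first four moments of $\zeta$. As $\zeta$ takes at most $2d$ values, $\Phi_s$ can be evaluated in polynomial time.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $Y,K,r,\theta,\mu$
\STATE \textbf{initialize} $h=0$
\FOR{$s=1$ to $r$}
\STATE choose $(i,\sigma)$ minimizing $\Phi_s\big(h+\xi(i,\sigma)-\frac sr v_1\big)$
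\STATE $h\leftarrow h+\xi(i,\sigma)$
\ENDFOR
\STATE \textbf{return} $h$
\end{algorithmic}
\caption{\textsc{Learn-Feature}}\label{alg:inner}
\end{algorithm}

\begin{lemma}\label{lem:inner}
If $r\ge\max\{1000L^2,\,400L\theta^2\}$, then Algorithm~\ref{alg:inner} returns $h$ with $\nnz(h)\le r$, $P_1h\neq0$, and
\begin{equation}\label{eq:inner}
\sum_{t\le K}\mu_t\,(r+t)\Big(\cosh\big(\theta\sqrt{\delta_t(h)}\big)-1\Big)\le96\,\theta^2 .
\end{equation}
\end{lemma}

\paragraph{Stage 3: Reweighting the Ranks.}
Between rounds we increase the weight of the prefixes that have suffered the most damage. Set
\begin{equation}\label{eq:params}
\eta=\frac{4L}{\eps},\qquad \theta^2=2L\eta,\qquad r_j=\Big\lceil\rho j+\frac{3200L^3}{\eps}\Big\rceil,\qquad \beta_{j,\ell}=\frac1{r_j+\ell-j+1}.
\end{equation}
Here $\rho=C\ln(2/\eps)/\eps$, with $C$ large enough that $\rho>1$ and $3072\ln\rho/(\rho-1)\le\eps/4$.

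\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $X,k,\eps$
\STATE \textbf{initialize} $X^{(0)}=X$ and $w_1=\dots=w_k=1$
\FOR{$j=1$ to $k$}
\STATE $K\leftarrow k-j+1$
\STATE $\mu_{\ell-j+1}\leftarrow\dfrac1{2K}+\dfrac{w_\ell\beta_{j,\ell}}{2\sum_{\ell'\ge j}w_{\ell'}\beta_{j,\ell'}}$ \ for $\ell=j,\dots,k$
\STATE $h_j\leftarrow\textsc{Learn-Feature}(X^{(j-1)},K,r_j,\theta,\mu)$, \quad $X^{(j)}\leftarrow X^{(j-1)}/h_j$
\STATE $w_\ell\leftarrow w_\ell\,e^{\eta\delta_{j,\ell}}\,(1-1536\,\eta\beta_{j,\ell})$ \ for $\ell=j,\dots,k$
\ENDFOR
\STATE \textbf{return} $[h_1,\dots,h_k]$
\end{algorithmic}
\caption{\textsc{Nested-Encoder}}\label{alg:outer}
\end{algorithm}

\emph{Proof outline for Theorem~\ref{thm:main}:} A random candidate does not increase the proxy in expectation, so the best candidate does not increase it either. This gives Lemma~\ref{lem:inner}. The uniform half of $\mu$ then caps every $\delta_{j,\ell}$, and the other half keeps $\sum_\ell w_\ell$ from growing. It follows that $\sum_j\delta_{j,\ell}\le\eps/4+O(\sum_j\beta_{j,\ell})$. The last sum is at most $\ln\rho/(\rho-1)$ for every $\ell$. The full proof is in Appendix~\ref{app:upper}.

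\subsection{Lower Bounds on the Sparsity}\label{sec:lower}
Our first lower bound concerns a single rank, so it also applies to encoders that are not iterative.

\begin{theorem}\label{thm:batch}
There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $k\ge1$ and $\eps\le c$, there is an $X$ such that every $H\in\R^{d\times k}$ with $\loss(H)\le(1+\eps)\tau_k(X)$ satisfies
\[
\nnz(H)\ge\frac{c\,k^2}{\eps\ln(k/\eps)}.
\]
If moreover $\eps\ln(k/\eps)\le c$, then $\nnz(H)\ge ck^2/\eps$.
\item[(b)] For every integer $\rho\ge C$ and $k=\rho$, there is an $X$ such that every $H\in\R^{d\times k}$ with $\nnz(h_j)\le\rho(j+\sqrt k)$ for all $j$ satisfies
\[
\loss(H)\ge\Big(1+\frac{c\ln\ln\rho}{\rho}\Big)\tau_k(X).
\]
\end{enumerate}
\end{theorem}

The encoder of Theorem~\ref{thm:main} has $O(k^2\log(2/\eps)/\eps)$ non-zeros in total, which by part (a) is optimal up to logarithmic factors. Part (b), with $\rho=\Theta(1/\eps)$, shows that the factor $\ln(2/\eps)$ in that theorem cannot be replaced by a constant. Since part (b) holds for every encoder on one fixed input, it also rules out a factor $1+\eps$ in expectation with the schedule $O(j/\eps)$.

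The next bound shows that some additive dependence on $k$ is necessary too.

\begin{theorem}\label{thm:first}
Let $k+1\ge2$ be a power of two and let $\eps\le1/12$. There is an $X$ of rank $k+1$ for which every $\eps$-nested encoder with $k$ features satisfies
\[
\nnz(h_1)\ge\frac{\ln(\eps k)}{72\,\eps}.
\]
\end{theorem}

\emph{Proof outline:} For Theorem~\ref{thm:batch} we plant a random $k$-dimensional spike on a flat spectrum. A good encoder must correlate with the spike, and there are too few subspaces with sparse bases for that. The count needs care, because sparse columns can nearly cancel and so span dense directions. For Theorem~\ref{thm:first} we use a quickly decaying spectrum, which forces $\norm{P_th_1}^2$ to grow by a factor of at most $1+O(\eps)$ per step. The singular vectors are the Haar basis in depth-first order. In that basis an $r$-sparse vector must achieve total growth $d/r$ in only $O(r)$ bursts. The full proofs are in Appendix~\ref{app:lower}.

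\paragraph{Conclusion.}
Learning the positions of the non-zeros gives sparse features that keep the nestedness of PCA up to a factor $1+\eps$, at nearly the total sparsity required for a single rank. Some logarithmic gaps remain. The best coefficient of $j/\eps$ lies between $\log\log(1/\eps)$ and $\log(1/\eps)$. For fixed $\eps$, the best additive term lies between $\log k$ and $\log^3k$. We also do not know whether the logarithm in Theorem~\ref{thm:batch}(a) can be removed for constant $\eps$.

\begin{thebibliography}{99}
\bibitem[Arora et~al.(2012)]{AHK12} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem[Bartlett et~al.(2022)]{BIW22} P.~Bartlett, P.~Indyk, and T.~Wagner. Generalization bounds for data-driven numerical linear algebra. In \emph{COLT}, 2022.
\bibitem[Boutsidis et~al.(2014)]{BDM14} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43(2), 2014.
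\bibitem[Chen et~al.(2022)]{CETW22} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.
\bibitem[Davidson and Szarek(2001)]{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Deshpande and Vempala(2006)]{DV06} A.~Deshpande and S.~Vempala. Adaptive sampling and fast low-rank matrix approximation. In \emph{RANDOM}, 2006.
\bibitem[Indyk et~al.(2019)]{IVY19} P.~Indyk, A.~Vakilian, and Y.~Yuan. Learning-based low-rank approximations. In \emph{NeurIPS}, 2019.
\bibitem[Jambulapati et~al.(2024)]{JKLPPT24} A.~Jambulapati, S.~Kumar, J.~Li, S.~Pandey, A.~Pensia, and K.~Tian. Black-box $k$-to-$1$-PCA reductions: theory and applications. In \emph{COLT}, 2024.
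\bibitem[Liu et~al.(2020)]{LLVWW20} S.~Liu, T.~Liu, A.~Vakilian, Y.~Wan, and D.~P. Woodruff. Learning the positions in CountSketch. arXiv:2007.09890, 2020.
\bibitem[Mackey(2008)]{Mackey08} L.~Mackey. Deflation methods for sparse PCA. In \emph{NIPS}, 2008.
\bibitem[Magdon-Ismail and Boutsidis(2015)]{MB15} M.~Magdon-Ismail and C.~Boutsidis. Optimal sparse linear auto-encoders and sparse PCA. arXiv:1502.06626, 2015. Conference version: Optimal sparse linear encoders and sparse PCA, \emph{NIPS}, 2016.
\bibitem[Matou\v{s}ek(2002)]{Matousek02} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem[Pinelis(1994)]{Pinelis94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4), 1994.
\bibitem[Raghavan(1988)]{Raghavan88} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 37(2), 1988.
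\bibitem[Warren(1968)]{Warren68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\end{thebibliography}

\appendix
\section{Preliminaries: Standard Tools}
\begin{lemma}[\citealp{Pinelis94}]\label{lem:cosh}
Let $x$ be a fixed vector in a Euclidean space, and let $z$ be a random vector with $\E z=0$ and $\norm z\le1$. Then $\E\cosh\norm{x+z}\le(1+\E\norm z^2)\cosh\norm x$.
\end{lemma}
\begin{proof}
At a point of norm $a$, the Hessian of $\cosh\norm\cdot$ has eigenvalues $\cosh a$ and $(\sinh a)/a\le\cosh a$. So $\phi(u)=\cosh\norm{x+uz}$ satisfies $\phi''(u)\le\norm z^2e^u\cosh\norm x$ on $[0,1]$. Apply Taylor's formula, using $\E\phi'(0)=0$ and $\int_0^1(1-u)e^u\,du\le1$.
\end{proof}

\begin{lemma}[Gaussian bounds; see \citealp{DS01}]\label{lem:gauss}
Let $u>0$. A standard Gaussian vector in $\R^m$ has norm at most $\sqrt m+u$ with probability at least $1-e^{-u^2/2}$. For $k\le d$, all singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$.
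\end{lemma}

\begin{lemma}\label{lem:cells}
Let $d\ge2$, $U\subseteq\R^m$ and $N\le d^3$. Suppose that each coordinate of $f:U\to[-1,1]^N$ is a ratio of polynomials of degree at most $2d$ whose denominator is positive on $U$. Then $U$ can be partitioned into at most $d^{Cm}$ classes, on each of which every coordinate of $f$ varies by at most $d^{-2}$.
\end{lemma}
\begin{proof}
Any $M$ polynomials of degree at most $D$ in $m$ variables realize at most $(CDM)^m$ sign patterns in $\{-,0,+\}^M$ (\citealp{Warren68}; see \citealp[Section~6.2]{Matousek02}). For each coordinate $f_1/f_2$ of $f$ and each multiple $u$ of $d^{-2}$ in $[-1,1]$, take the polynomial $f_1-uf_2$. There are at most $3d^5$ such polynomials. Partition $U$ by their signs.
\end{proof}

\section{Missing Proofs for Position Learning}\label{app:upper}
\subsection{One feature}
We first record the properties of a random candidate.

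\begin{lemma}\label{lem:moments}
The ranges of $P_t$ and $\Gamma_t$, for $t\le K$, are supported on the coordinates with $p_i>0$. On these coordinates,
\[
\frac{I}{r^2}\preceq\E\,\zeta\zeta^\top\preceq\frac{3I}{r^2}.
\]
Moreover, for all $t\le K$ we always have $\zeta^\top\Gamma_t\zeta\le24Lt/r^2$ and $\norm{P_t\zeta}^2\le50Lt/r^2$.
\end{lemma}
\begin{proof}
Since $\sum_iq_i=\sum_{s\le K}1/s+1\le L$, we have $q_i\le2Lp_i$. Clearly $(P_t)_{ii}\le tq_i$. For $s>t$ we have $\tau_t\ge(s-t)\lambda_s$, so $\lambda_s/\tau_t\le1/(s-t)\le(t+1)/s$. Therefore
\[
(\Gamma_t)_{ii}=\sum_{t<s\le K}\frac{\lambda_s}{\tau_t}v_s(i)^2+\frac{\tau_K}{\tau_t}(\Gamma_K)_{ii}\le(t+1)q_i .
\]
Thus both diagonal entries are at most $4Ltp_i$. As the two matrices are positive semidefinite, the claim about their ranges follows.

Averaging over $i$ and $\sigma$ gives
\[
r^2\,\E\,\zeta\zeta^\top=I+\diag\big(v_1(i)^2/p_i\big)-v_1v_1^\top .
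\]
The diagonal matrix is at most $2I$ by \eqref{eq:p}, and at least $v_1v_1^\top$ by Cauchy--Schwarz. This proves the covariance bounds.

The non-zero entry of $\xi=\xi(i,\sigma)$ has square at most $(\sqrt2+1)^2/(r^2p_i)\le6/(r^2p_i)$. Hence both $\xi^\top\Gamma_t\xi$ and $\norm{P_t\xi}^2$ are at most $24Lt/r^2$. Finally, $\zeta^\top\Gamma_t\zeta=\xi^\top\Gamma_t\xi$ and $\norm{P_t\zeta}^2\le2\norm{P_t\xi}^2+2/r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
\emph{The proxy starts below $1$.} Since $\alpha_t\le1$, we have $A_0(0)\le(e-1)/4<1/2$. Next let $S=\zeta_1+\dots+\zeta_r$. By Lemma~\ref{lem:moments}, $\E\ip{v_1}S^2\le3/r$ and $m_T\ge T/r$. Fix $T\in\mathcal T$ and write $z_a=P_T\zeta_a$. Then
\[
\norm{P_TS}^2=\sum_a\norm{z_a}^2+2\sum_{a<b}\ip{z_a}{z_b},
\]
and the summands are uncorrelated. The covariance of $z_1$ has trace $m_T/r$ and operator norm at most $3/r^2$. So
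\[
\mathrm{Var}\big(\norm{P_TS}^2\big)\le r\,\E\norm{z_1}^4+2r^2\norm{\E z_1z_1^\top}_F^2\le\Big(\frac{50LT}{r^2}+\frac6r\Big)m_T .
\]
After division by $m_T^2$ this is at most $50L/r+6/T\le56L/r$. As $|\mathcal T|\le2L$,
\[
\E B(S)\le\frac{12}r+\frac{448L^2}r\le\frac12 .
\]
Hence $\Phi_0(0)\le1$.

\emph{The proxy never increases.} Each $y_t$ is the Euclidean norm of a linear function. By Lemma~\ref{lem:moments},
\[
\theta^2y_t(\zeta)^2\le\frac{192L\theta^2}r\le1,\qquad \theta^2\,\E\,y_t(\zeta)^2\le\frac{8r\theta^2}{r+t}\cdot\frac3{r^2}=\frac{\alpha_t}r .
\]
Lemma~\ref{lem:cosh} now gives $\E A_s(S+\zeta)\le A_{s-1}(S)$ for every fixed $S$. The second part of the proxy satisfies the same relation with equality. Thus $\E\,\Phi_s(S+\zeta)\le\Phi_{s-1}(S)$, and the candidate chosen by Algorithm~\ref{alg:inner} does at least as well as this average.

\emph{The output.} Let $S=h-v_1$ for the final $h$. We have shown that $A_r(S)+B(S)\le1$, and both terms are non-negative. From $B(S)\le1$ we get $|\ip{v_1}S|\le1/2\le\ip{v_1}h$. Since $h$ and $S$ differ only along $v_1$, it follows that
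\[
\norm{P_Th}^2\ge\norm{P_TS}^2\ge\frac{m_T}2\ge\frac T{2r}\qquad\text{for }T\in\mathcal T.
\]
If $t<r$, then $\norm{P_th}^2\ge1/4$. If $r\le t\le K$, then some $T\in\mathcal T$ lies in $[t/2,t]$, so $\norm{P_th}^2\ge t/(4r)$. In both cases $\norm{P_th}^2\ge(r+t)/(8r)$. Since $h^\top\Gamma_th=S^\top\Gamma_tS$, we obtain $\delta_t(h)\le y_t(S)^2$. Substituting this into $A_r(S)\le1$ gives \eqref{eq:inner}. Finally, $h$ is a sum of $r$ one-sparse vectors.
\end{proof}

\subsection{All prefixes}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:params}, $r_j\ge400L\theta^2\ge1000L^2$, so Lemma~\ref{lem:inner} applies in every round. The sparsity and running time bounds follow. Since $L\ge2$, we also have
\begin{equation}\label{eq:small}
1536\,\eta\beta_{j,\ell}\le1.92/L^2\le1/2,
\end{equation}
so the weights stay positive.

We claim that $\sum_{\ell\le k}w_\ell$ never increases. Fix a round $j$. Let $w_\ell$ be the weights before the update, and put $x_\ell=\theta\sqrt{\delta_{j,\ell}}$ for $\ell\ge j$. Keeping only the uniform half of $\mu$ in \eqref{eq:inner} gives
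\[
\cosh x_\ell-1\le192K\theta^2/r_j\le k,
\]
so $x_\ell\le\ln(2k+2)\le L$. Keeping only the other half gives
\begin{equation}\label{eq:weighted}
\sum_{\ell\ge j}w_\ell(\cosh x_\ell-1)\le192\,\theta^2\sum_{\ell\ge j}w_\ell\beta_{j,\ell}.
\end{equation}
For $x\ge0$ we have $\cosh x-1=8\sinh^2(x/4)\cosh^2(x/4)\ge x^2e^{x/2}/8$. Also $\eta\delta_{j,\ell}=x_\ell^2/(2L)\le x_\ell/2$. Using $e^u-1\le ue^u$, we get
\[
e^{\eta\delta_{j,\ell}}-1\le\frac\eta{\theta^2}\,x_\ell^2e^{x_\ell/2}\le\frac{8\eta}{\theta^2}(\cosh x_\ell-1).
\]
Together with \eqref{eq:weighted}, this yields
\[
\sum_{\ell\ge j}w_\ell\big(e^{\eta\delta_{j,\ell}}-1\big)\le1536\,\eta\sum_{\ell\ge j}w_\ell\beta_{j,\ell}\le1536\,\eta\sum_{\ell\ge j}w_\ell e^{\eta\delta_{j,\ell}}\beta_{j,\ell}.
\]
The weights with $\ell<j$ do not change, so this proves the claim.

In particular $w_\ell\le k$ at the end. By \eqref{eq:small} and the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$,
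\[
\sum_{j\le\ell}\delta_{j,\ell}\le\frac{\ln k}\eta+3072\sum_{j\le\ell}\beta_{j,\ell}.
\]
The first term is at most $\eps/4$. For the second,
\[
\sum_{j\le\ell}\beta_{j,\ell}\le\sum_{j\le\ell}\frac1{(\rho-1)j+\ell}\le\int_0^\ell\frac{dx}{(\rho-1)x+\ell}=\frac{\ln\rho}{\rho-1}.
\]
By the choice of $\rho$, we conclude that $\sum_{j\le\ell}\delta_{j,\ell}\le\eps/2$. Now \eqref{eq:telescope} gives $\loss(H_\ell)\le e^{\eps/2}\tau_\ell(X)\le(1+\eps)\tau_\ell(X)$ for every $\ell\le k$.
\end{proof}

\section{Missing Proofs of the Lower Bounds}\label{app:lower}
\subsection{A random spike on a flat spectrum}
\begin{lemma}\label{lem:overlap}
Let $d\ge100k$. There is a rank-$k$ orthogonal projector $P$ on $\R^d$ with the following property. For all $j\in[k]$ and $r\in[d]$, and every $H\in\R^{d\times j}$ of rank $j$ with $\nnz(H)\le jr$,
\[
d\cdot\tr(P\,\Pi_H)\le Cj\big(k+\kappa(j,r)\big),\qquad\text{where}\quad\kappa(j,r)=\min\Big\{r\ln d,\ j\ln d+r\ln\frac{ed}r\Big\}.
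\]
\end{lemma}
\begin{proof}
Fix $j$ and $r$, and call $H$ admissible if it satisfies the hypotheses. We construct a set $\mathcal N$ of rank-$j$ orthogonal projectors with $\ln|\mathcal N|\le Cj\kappa(j,r)$ such that every admissible $H$ has a $\Pi'\in\mathcal N$ with
\begin{equation}\label{eq:net}
\norm{\Pi_HG}_F\le\norm{\Pi'G}_F+4\sqrt{jr/d}\;\norm G_2\qquad\text{for all }G\in\R^{d\times k}.
\end{equation}
The support of $H$ is contained in one of $\binom{jd}{jr}\le(ed/r)^{jr}$ patterns of size $jr$. This factor is within the allowed size of $\mathcal N$, so we may fix the pattern. We give one construction for each term in the minimum.

\emph{First construction.} The entries of $\Pi_H=H\,\mathrm{adj}(H^\top H)H^\top/\det(H^\top H)$ are ratios of polynomials of degree at most $2j$ in $jr$ variables. Lemma~\ref{lem:cells} gives $d^{Cjr}$ classes. Within a class, $\Pi_H$ varies by at most $1/d$ in Frobenius norm. Taking one projector from each class gives \eqref{eq:net}.

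\emph{Second construction.} Choose an invertible $T\in\R^{j\times j}$ such that $Q=HT$ has orthonormal columns. Let $J_i\subseteq[j]$ be the pattern of row $i$, and let $E_i(T)$ be the span of the rows of $T$ indexed by $J_i$. Row $i$ of $Q$ lies in $E_i(T)$. So $Q$ belongs to the linear space $E(T)$ of matrices whose $i$-th row lies in $E_i(T)$ for all $i$. This space has dimension $\sum_i|J_i|=jr$.

The projectors onto $E_1(T),\dots,E_d(T)$ have $dj^2\le d^3$ entries in all. As before, these are ratios of polynomials of degree at most $2j$, now in the $j^2$ entries of $T$. Lemma~\ref{lem:cells} gives $d^{Cj^2}$ classes, within which each projector varies by at most $1/d$ in operator norm. Fix a representative $T'$ of each class. If $T$ is in the class of $T'$, then the projection of $Q$ onto $E(T')$ is within Frobenius distance $\sqrt j/d$ of $Q$, and it has Frobenius norm at most $\sqrt j$.

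The ball of radius $\sqrt j$ in $E(T')$ has a $\sqrt{jr/d}$-net of size at most $(3\sqrt{d/r})^{jr}$. Hence all possible $Q$ are covered by $\exp(Cj^2\ln d+Cjr\ln(ed/r))$ balls of radius $2\sqrt{jr/d}$. From each ball that contains a possible $Q$, pick one, say $Q'$, and put $Q'Q'^\top$ in $\mathcal N$. Since $\norm{\Pi_HG}_F=\norm{Q^\top G}_F$, this gives \eqref{eq:net}.

\emph{Choice of $P$.} Let $G$ be a standard Gaussian $d\times k$ matrix and let $P=\Pi_G$. By Lemma~\ref{lem:gauss}, with probability at least $3/4$ its singular values lie in $[\sqrt d/2,\,2\sqrt d]$. For fixed $\Pi'$, the quantity $\norm{\Pi'G}_F$ is distributed as the norm of a standard Gaussian vector in $\R^{jk}$. By a union bound over $\mathcal N$ and over the at most $d^2$ pairs $(j,r)$, with probability at least $3/4$ we always have
\[
\norm{\Pi'G}_F\le\sqrt{jk}+\sqrt{2\ln(4d^2|\mathcal N|)}.
\]
Fix a $G$ for which both events hold. Then $GG^\top\succeq(d/4)P$, so $d\cdot\tr(P\,\Pi_H)\le4\norm{\Pi_HG}_F^2$. The lemma follows from \eqref{eq:net} and $\kappa(j,r)\ge\max\{r,\ln d\}$.
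\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Take $P$ from Lemma~\ref{lem:overlap}, with $d$ to be chosen below. Let $\Sigma=I+dP$ and $X=\Sigma^{1/2}$, so that $\tau_k(X)=d-k$. If $\rank(H)<k$, then $\loss(H)\ge\tau_{k-1}(X)\ge2\tau_k(X)$. We may therefore assume that $H$ has rank $k$.

Let $Q$ be an orthonormal basis of the column space of $H$, and let $\gamma_1\le\dots\le\gamma_k$ be the eigenvalues of $Q^\top PQ$. Since $\Sigma^2=I+(2d+d^2)P$,
\[
\norm{\Pi_{XH}X}_F^2=\tr\big((Q^\top\Sigma Q)^{-1}Q^\top\Sigma^2Q\big)=\sum_{a\le k}\frac{1+(2d+d^2)\gamma_a}{1+d\gamma_a}.
\]
Subtracting this from $\norm{X_k}_F^2=k(1+d)$ gives $\loss(H)-\tau_k(X)=\sum_ad(1-\gamma_a)/(1+d\gamma_a)$. Hence
\begin{equation}\label{eq:excess}
\frac{\loss(H)}{\tau_k(X)}-1\ge\sum_{a\le k}\frac1{1+d\gamma_a}-\frac kd .
\end{equation}
By Ky Fan's minimum principle, $\tr(P\,\Pi_{H_j})\ge\gamma_1+\dots+\gamma_j\ge(j/2)\gamma_{\lceil j/2\rceil}$. So if $\nnz(H_j)\le jr$ with $r\in[d]$, Lemma~\ref{lem:overlap} gives
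\begin{equation}\label{eq:angles}
1+d\gamma_a\le C\big(k+\kappa(j,r)\big)\qquad\text{for all }a\le\lceil j/2\rceil .
\end{equation}

\emph{Part (a).} Take $d=\lceil k/\eps\rceil$, $j=k$ and $r=\lceil\nnz(H)/k\rceil$. Since $\nnz(H)\ge k$, we have $\nnz(H)\ge kr/2$. By \eqref{eq:excess} and \eqref{eq:angles},
\[
2\eps\ge\frac{k/2}{C(k+\kappa(k,r))}.
\]
For small enough $\eps$ this implies $\kappa(k,r)\ge c_1d$, for an absolute constant $c_1>0$. The first term in the definition of $\kappa$ gives $r\ge c_1d/\ln d$, which is the first claim. If $\eps\ln(k/\eps)$ is small enough, then $k\ln d\le c_1d/2$, and the second term gives $(r/d)\ln(ed/r)\ge c_1/2$. Since $x\ln(e/x)\to0$ as $x\to0$, we get $r\ge cd$, which is the second claim.

\emph{Part (b).} Take $d=2\rho k=2\rho^2$. For each integer $a\in[\sqrt k,k/2]$, we may apply \eqref{eq:angles} with $j=2a$ and $r=4\rho a\le d$. Since $k=\rho$ and $\ln d\le\rho$, this gives $1+d\gamma_a\le C\rho a\ln(ek/a)$. The right side of \eqref{eq:excess} is therefore at least
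\[
\frac c\rho\int_{\lceil\sqrt k\rceil}^{k/2}\frac{dx}{x\ln(ek/x)}-\frac1{2\rho}\ \ge\ \frac{c\ln\ln k-C}\rho .
\]
For large $\rho=k$ this proves the claim.
\end{proof}

\subsection{The Haar basis in depth-first order}
\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $d=k+1$ and $v_1=\mathbf 1/\sqrt d$. Consider the binary tree of dyadic intervals of $[d]$. To each internal node $J$, with halves $J_-$ and $J_+$, associate the vector $(\mathbf 1_{J_-}-\mathbf 1_{J_+})/\sqrt{|J|}$. List these vectors as $v_2,\dots,v_d$ in depth-first preorder. Then $V=[v_1,\dots,v_d]$ is orthogonal. Put $\lambda_s=\eps^s$, $\Lambda=\diag(\lambda_s)$ and $X=\Lambda^{1/2}V^\top$.

Let $H$ be $\eps$-nested. We have $h_1\ne0$, because $\tau_0(X)\ge\tau_1(X)/\eps$. Write $r=\nnz(h_1)$, $z=V^\top h_1$ and $F(t)=\sum_{s\le t}z_s^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:growth}
F(1)\le\frac rd\norm{h_1}^2=\frac rd\,F(d).
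\end{equation}

\emph{Step 1: $F$ grows slowly.} We claim that
\begin{equation}\label{eq:slow}
z_{t+1}^2\le3\eps F(t+1)\qquad\text{for all }t\in[k].
\end{equation}
We may assume $F(t+1)>0$. Put $f=F(t)/F(t+1)$. Consider the $t$-dimensional space of vectors $x$ that are supported on $[t+1]$ and orthogonal to $Xh_1=\Lambda^{1/2}z$. For such an $x$, let $y=\Lambda^{1/2}x$. Then $\norm{x^\top(X/h_1)}^2=\norm y^2$. Also $y$ is orthogonal to $(z_1,\dots,z_{t+1})$, which implies $y_{t+1}^2\le f\norm y^2$. Therefore
\[
\norm x^2\le\frac{\norm y^2}{\lambda_t}+\frac{y_{t+1}^2}{\lambda_{t+1}}\le\frac{\eps+f}{\lambda_{t+1}}\norm y^2 .
\]
By the Courant--Fischer theorem, the $t$-th squared singular value of $X/h_1$ is at least $\lambda_{t+1}/(\eps+f)$. The matrix $X^{(t)}$ differs from $X/h_1$ by a matrix of rank at most $t-1$, so
\[
\frac{\lambda_{t+1}}{\eps+f}\le\tau_{t-1}(X/h_1)\le\loss(H_t)\le(1+\eps)\tau_t(X)\le\frac{1+\eps}{1-\eps}\,\lambda_{t+1}.
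\]
This gives $f\ge1-3\eps$, which is \eqref{eq:slow}.

\emph{Step 2: $F$ grows in few bursts.} Call an internal node \emph{empty}, \emph{unary} or \emph{branching} according to whether zero, one or two of its halves meet the support of $h_1$. Empty nodes have $z_s=0$. There are $r-1$ branching nodes. The unary nodes form maximal descending chains. Each chain ends directly above a branching node or a leaf in the support, so there are at most $2r-1$ chains.

Along a chain, the sum $b$ of the entries of $h_1$ in the current interval $J$ does not change. The squared coefficient at $J$ is $b^2/|J|$, so it doubles at each step down. Between consecutive nodes of the chain, preorder visits only empty nodes. If the chain starts at index $s$ and ends at index $s'$, then by \eqref{eq:slow},
\[
F(s')-F(s-1)\le2z_{s'}^2\le6\eps F(s').
\]
The same bound holds for a single branching node, with $s=s'$. These index ranges are disjoint, there are fewer than $3r$ of them, and $F$ does not increase at any index $s\ge 2$ outside them. Since $6\eps\le1/2$,
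\[
F(1)\ge(1-6\eps)^{3r}F(d)\ge e^{-36\eps r}F(d).
\]

Comparing with \eqref{eq:growth} gives $36\eps r\ge\ln(d/r)$. If $r\le\sqrt{d/\eps}$, then $\ln(d/r)\ge\frac12\ln(\eps d)$, and so $r\ge\ln(\eps d)/(72\eps)$. Otherwise $r>\sqrt{\eps d}/\eps\ge\ln(\eps d)/\eps$. Since $d>k$, the theorem follows in both cases.
\end{proof}

\end{document}
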